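# Inclusion probabilities under uncollapsed importance-weighted variational inference: inconsistency and logarithmic rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In spike-and-slab regression, the variational Rényi importance-weighted bound recovers posterior inclusion probabilities at a polynomial rate in the number $N$ of importance samples, provided that the regression coefficients are first integrated out. We determine what happens when the coefficients are kept and approximated by the usual factorised spike-and-slab family. Take $n$ observations, $p$ predictors, an unknown residual variance and a Rényi parameter of order $N^{-1/2}$. We prove that the fitted inclusion probabilities converge to the exact ones if and only if $p\le n-1$. If $p\ge n$, all of them converge to one, whatever the data. Student slabs with any fixed degrees of freedom also fail once $p/n$ is large enough. For $p<n-1$, we obtain an expansion of the error at order $1/\log N$. A logarithmic error can also occur with a known residual variance. In that case a Rényi parameter of order $N^{-a}$ acts as a hard constraint, which caps the limiting Pareto shape of the importance weights at $1/(1+a)$. Collapsing can therefore decide whether the method is consistent, and can reduce the required number of importance samples exponentially.

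## 1 Introduction

Posterior inclusion probabilities (PIPs) are the main output of Bayesian variable selection. A standard variational method approximates each regression coefficient and its inclusion indicator by a mixture of a point mass and a Gaussian, independently across predictors (Carbonetto and Stephens, 2012). A collapsed method integrates out the coefficients and approximates only the indicators. Collapsing is known to tighten the evidence lower bound (Teh et al., 2007), but it requires a marginal likelihood for every sampled model.

Mai, Quiroz and Tran (2026) combine collapsing with the variational Rényi importance-weighted (VR-IWAE) bound of Daudel et al. (2023), which extends the IWAE bound of Burda et al. (2016). Suppose that the collapsed maximisers stay in a fixed compact box of $(0,1)^p$ containing the exact PIPs. Their Theorem 1 then bounds the PIP error by $C\{\alpha+1/(N\alpha)\}^{1/2}$ for Rényi parameters $0<\alpha\le\alpha_0<1$. This is $O(N^{-1/4})$ when $\alpha\asymp N^{-1/2}$. Their Proposition 1 shows that collapsing tightens the objective, and with it an upper bound on the PIP error. That comparison uses the same variational inclusion probabilities on both sides, so it leaves the two fitted solutions uncompared.

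We ask: *how much does collapsing improve the inclusion probabilities that are actually fitted?* One might expect little difference. Letting first $N\to\infty$ and then $\alpha\to0$ turns the rescaled variational gap into the forward Kullback–Leibler (KL) divergence, whose minimiser has the exact PIPs in either family. We show that the joint limit behaves differently.

The closest asymptotic results need moment conditions that fail here. Domke and Sheldon (2018) and Daudel et al. (2023, 2026) expand the objective or its gradient in $1/N$ at a fixed proposal whose weights have finite variance. Cherief-Abdellatif et al. (2025) prove that the IWAE maximiser converges to the minimiser of the weight variance, assuming a compact parameter set and fourth moments. Margossian et al. (2025) compare factorised Gaussian approximations under exact Rényi divergences. It is well known that light-tailed proposals make importance sampling unreliable (Yao et al., 2018; Dhaka et al., 2021; Vehtari et al., 2024). Our results describe how the exact maximiser responds to heavy weights, and how this response distorts the discrete marginals.

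We obtain three main results. First, in the model of Mai et al. (2026), a schedule $\alpha_N\asymp N^{-a}$ is consistent without collapsing exactly when $a\le(n-1)/(n-1+p)$. Above this threshold every predictor is included in the limit. Second, with a known residual variance, we identify the limiting approximation as a forward KL projection under a constraint on the Pareto shape of the weights. Third, in both models we derive an error expansion at order $1/\log N$, with conditions under which this order is attained. All three follow from an exact moment-matching identity.

Section 2 states the results, Section 3 works through examples and Section 4 concludes. Sections S1 and S2 contain the auxiliary lemmas and all proofs.

## 2 Methodology

### 2.1 The uncollapsed posterior and variational family

Let $\mathbf X\in\mathbb R^{n\times p}$ have centred columns, and let $\mathbf y_c$ be the centred response. We identify $\gamma\in\{0,1\}^p$ with the model $A=\{j:\gamma_j=1\}$. As in Mai et al. (2026),
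$$
\mathbf y\mid\beta_0,\beta,\sigma^2,A\sim N(\beta_0\mathbf 1+\mathbf X_A\beta,\sigma^2\mathbf I),\qquad \beta\mid\sigma^2,A\sim N(0,\sigma^2\mathbf I_{|A|}),
$$
with $p(\beta_0,\sigma^2)\propto\sigma^{-2}$. Write $P$ for the posterior of $z=(A,\beta)$, and put
$$
\rho_j^\star=P(\gamma_j=1),\qquad \bar p=\sum_j\rho_j^\star,\qquad \nu=n-1.
$$

Let $\mathbf M_A=\mathbf X_A^\top\mathbf X_A+\mathbf I$ and $m_A=\mathbf M_A^{-1}\mathbf X_A^\top\mathbf y_c$. Given $A$, the coefficients have a multivariate Student distribution with centre $m_A$ and $\nu$ degrees of freedom. Under Assumption 1 below,
$$
P(A,\beta)\asymp(1+|\beta|)^{-\nu-|A|}.\tag{2.1}
$$
We also consider a known $\sigma^2$, in which case $\beta\mid A,\mathbf y\sim N(m_A,\sigma^2\mathbf M_A^{-1})$.

The variational family is that of Carbonetto and Stephens (2012):
$$
q(A,\beta)=q(A)\prod_{j\in A}\frac{\phi(\xi_j)}{s_j},\qquad q(A)=\prod_{j=1}^p\rho_j^{\gamma_j}(1-\rho_j)^{1-\gamma_j},\qquad \xi_j=\frac{\beta_j-\mu_j}{s_j}.\tag{2.2}
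$$
Here $\phi$ is the standard normal density, and $(\rho,\mu,s)$ ranges over the whole of $\Theta=(0,1)^p\times\mathbb R^p\times(0,\infty)^p$. We write $Q=\sum_{j\in A}\xi_j^2$.

Let $U=P/q$ and $W=U^{1-\alpha}$. For independent draws $z_1,\dots,z_N$ from $q$, set $W_i=W(z_i)$ and $\overline W=N^{-1}\sum_iW_i$. The VR-IWAE objective is
$$
\ell_N^{(\alpha)}(q)=\log p(\mathbf y)+\frac1{1-\alpha}\,\mathbb E\log\overline W.\tag{2.3}
$$
This is the joint objective of Mai et al. (2026) when every continuous parameter other than $\beta$ is given its exact conditional distribution. Only the coefficients are left uncollapsed. We denote any global maximiser by $(\widehat\rho,\widehat\mu,\widehat s)$.

**Assumption 1.**

(i) The data are fixed, $n\ge4$, $\mathbf y_c\ne0$, and every model has positive prior probability.

(ii) The Rényi parameter satisfies $\alpha=\alpha_N\asymp N^{-a}$ for some $a\in(0,1)$.

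Part (i) implies $0<\rho_j^\star<1$ for every $j$. Limits are taken as $N\to\infty$, and *consistency* means $\widehat\rho\to\rho^\star$.

### 2.2 Importance-weighted variational inference as moment matching

Let $\widetilde w_i=W_i/\sum_kW_k$, and define the measures
$$
\Pi(B)=\mathbb E\sum_{i=1}^N\widetilde w_i\,1_B(z_i),\qquad
\Gamma(B)=\mathbb E\sum_{i=1}^N\{-\log(1-\widetilde w_i)-\widetilde w_i\}\,1_B(z_i).
$$
The first is the law of one resampled draw, studied for $\alpha=0$ by Domke and Sheldon (2018). The second is a nonnegative measure that favours draws with large weights. We denote its total mass by $|\Gamma|$.

**Lemma 1.** *Let $N\ge2$ and $0\le\alpha<1$. At any stationary point of (2.3), the probability measure $H=(\alpha\Pi+\Gamma)/(\alpha+|\Gamma|)$ satisfies, for every $j$,*
$$
H(\gamma_j=1)=\rho_j,\qquad \mathbb E_H[\gamma_j\xi_j]=0,\qquad \mathbb E_H[\gamma_j\xi_j^2]=\rho_j.\tag{2.4}
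$$

The lemma rearranges the expectation of the leave-one-out score-function gradient of Liévin et al. (2020) and Daudel et al. (2026). Since $\Pi$ will be close to $P$, the fitted distribution matches the moments of a contaminated posterior. The contamination fraction is
$$
\varepsilon=\frac{|\Gamma|}{\alpha+|\Gamma|}.
$$
The proofs determine the size of $\varepsilon$ and the location of $\Gamma$ at the maximiser.

### 2.3 Inclusion probabilities with unknown residual variance

**Theorem 1.** *Let $\sigma^2$ be unknown, let Assumption 1 hold, and put $a_c=\nu/(\nu+p)$. Global maximisers exist for all large $N$, and every sequence of them has the following properties.*

*(i) If $a\le a_c$, then $\widehat\rho\to\rho^\star$ and $\widehat s_j\asymp\alpha_N^{-1/\nu}(\log N)^{-1/2}$ for every $j$.*

*(ii) If $a<a_c$, then, with $\Delta=\bar p$,*
$$
\widehat\rho_j=\rho_j^\star+\frac{\Delta}{2(1+a)\log N}\,(\omega_{j,N}-\rho_j^\star)+o\Big(\frac1{\log N}\Big),\tag{2.5}
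$$
*where the $\omega_{j,N}$ are the inclusion probabilities of a distribution on nonempty models.*

*(iii) If $a>a_c$, then $1-\widehat\rho_j=O(1/\log N)$ for every $j$. This part holds for any schedule with $0\le\alpha_N=O(N^{-a})$, including the IWAE bound $\alpha_N=0$.*

Since $\sum_j\omega_{j,N}\ge1$, the error in (ii) has exact order $1/\log N$ whenever $\bar p<1$. Taking $a=1/2$ gives the direct comparison with Corollary 1 of Mai et al. (2026).

**Corollary 1.** *In Theorem 1, let $\alpha_N\asymp N^{-1/2}$. Then $\widehat\rho\to\rho^\star$ if $p\le n-1$, and $\widehat\rho\to(1,\dots,1)$ if $p\ge n$.*

An informal calculation explains the threshold. With slab scales of order $s$, and up to logarithmic factors, the variational gap has three parts:
$$
\alpha\,\mathrm{KL}(P\|q),\qquad s^{-\nu},\qquad \frac{s^p}{N\prod_j\rho_j}.
$$
The second is the posterior mass that the draws fail to reach, and it pushes $s$ upwards. The third is the weight variance that wide slabs cause in the full model. These two balance at $N^{-a_c}$. When $\alpha$ is smaller than this, the third part determines $\rho$, and it is smallest at $\rho=(1,\dots,1)$.

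The usual remedy for heavy weights is a proposal with heavier tails. No fixed Student slab is sufficient for all $p/n$.

**Proposition 1.** *Let $\sigma^2$ be unknown and let Assumption 1 hold. Replace $\phi$ in (2.2) by the Student density with $d>0$ degrees of freedom. Suppose that $pd>2\nu$ and*
$$
a>a_d=\frac{\nu(d+1)}{pd+\nu d-\nu}.
$$
*Then global maximisers exist for all large $N$ and $\max_j\widehat\rho_j\to1$. In particular, $\widehat\rho$ is inconsistent.*

For $a=1/2$ the conditions reduce to $p>(n-1)(1+3/d)$. Cauchy slabs therefore fail when $p>4(n-1)$.

### 2.4 Inclusion probabilities with known residual variance

When $\sigma^2$ is known, both the posterior and the approximation have Gaussian tails. Correlation between predictors can still produce a logarithmic error. Define
$$
\mathbf B_A(s)=\sigma^{-2}\operatorname{diag}(s_A)\,\mathbf M_A\operatorname{diag}(s_A),\qquad k_A(s)=1-\lambda_{\min}(\mathbf B_A(s)),
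$$
with $k_\varnothing=0$. Write $k(s)$ for the value at the full model, so that $k_A(s)\le k(s)$ for nonempty $A$. For $\kappa>0$, the moment $\mathbb E_qU^\kappa$ is finite if $\kappa k(s)<1$ and infinite if $\kappa k(s)>1$. A positive $k(s)$ is thus the Pareto shape of the weights, in the sense of Vehtari et al. (2024).

Let $\mu_j^\star$ and $v_j$ be the posterior mean and variance of $\beta_j$ given $\gamma_j=1$. The forward KL projection has parameters $(\rho^\star,\mu^\star,\sqrt v)$ and shape $k^\star=k(\sqrt v)$. Put $k_a=1/(1+a)$, and let $s^a$ solve
$$
\text{minimise}\quad\sum_{j=1}^p\rho_j^\star\Big(\log s_j^2+\frac{v_j}{s_j^2}\Big)\quad\text{subject to}\quad k(s)\le k_a.\tag{2.6}
$$
In the variables $s_j^{-2}$ the objective is strictly convex and coercive. The constraint is the linear matrix inequality
$$
(1-k_a)\operatorname{diag}(s^{-2})\preceq\sigma^{-2}(\mathbf X^\top\mathbf X+\mathbf I).
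$$
Hence $s^a$ exists and is unique. We call a model $A$ *extremal* if $k_A(s^a)=k_a$.

**Theorem 2.** *Let $\sigma^2$ be known and let Assumption 1 hold. Global maximisers exist for all large $N$, and every sequence of them satisfies*
$$
(\widehat\rho,\widehat\mu,\widehat s)\to(\rho^\star,\mu^\star,s^a),\qquad k(\widehat s)\to\min(k^\star,k_a).
$$

*(i) If $k^\star<k_a$, then $\max_j|\widehat\rho_j-\rho_j^\star|=O(N^{-a}+N^{a-\theta})$ for every $\theta\in(a,1]$ with $(1+\theta)k^\star<1$.*

*(ii) If $k^\star>k_a$, then (2.5) holds with*
$$
\Delta=\sum_{j=1}^p\rho_j^\star\Big(1-\frac{v_j}{(s_j^a)^2}\Big)>0,
$$
*where the $\omega_{j,N}$ are the inclusion probabilities of a distribution on extremal models.*

The schedule $\alpha_N\asymp N^{-1/2}$ thus caps the limiting Pareto shape at $2/3$, just below the usual diagnostic threshold of $0.7$. When the cap is active, the inclusion probabilities are biased towards the extremal models. For a sparse posterior, this bias cannot cancel.

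**Corollary 2.** *In Theorem 2(ii), suppose that $\mathbf X_{A^c}^\top\mathbf X_A$ has rank $|A|$ whenever $1\le|A|\le m$, for some integer $m\ge0$. If $\bar p<m+1$, then*
$$
\max_j|\widehat\rho_j-\rho_j^\star|\asymp\frac1{\log N}.
$$

For a design in general position, the rank condition holds with $m=\min(\lfloor p/2\rfloor,n-1)$. At $a=1/2$, reaching a small error $\eta$ then takes $\exp(c/\eta)$ samples without collapsing. The bound of Mai et al. (2026) requires $O(\eta^{-4})$ samples with it.

### 2.5 Correction by importance reweighting

Reweighting the draws removes the bias at a polynomial rate, even when $\widehat\rho\to(1,\dots,1)$.

**Proposition 2.** *At a global maximiser, the estimator $\sum_{i=1}^N\widetilde w_i\gamma_j(z_i)$ of $\rho_j^\star$ has bias $O(N^{-\min(a,a_c)}\log N)$ in the setting of Theorem 1. In the setting of Theorem 2, its bias is $O(N^{-a})$.*

The estimator lies in $[0,1]$, so its average over $S$ independent groups has variance at most $1/(4S)$.

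## 3 Examples

All examples are analytical and use $a=1/2$.

**One predictor.** For $p=1$ the collapsed family contains the posterior, so the collapsed PIP is exact for every $N$. With $\sigma^2$ unknown, Theorem 1(ii) gives
$$
\widehat\rho_1-\rho_1^\star\sim\frac{\rho_1^\star(1-\rho_1^\star)}{3\log N}.
$$

**Correlated null predictors.** Let $\sigma^2$ be known, $\mathbf X^\top\mathbf y_c=0$ and $\mathbf X^\top\mathbf X=n\mathbf C$. Fix the model prior and the positive definite correlation matrix $\mathbf C$. Then $P(A)\propto p(A)|\mathbf I+n\mathbf C_A|^{-1/2}$.

As $n$ grows, the model $\{j\}$ dominates given $\gamma_j=1$, so $nv_j\to\sigma^2$ and
$$
k^\star\to1-\lambda_{\min}(\mathbf C)\ge\max_{i\ne j}|C_{ij}|.
$$
A single correlation above $2/3$ therefore places any sufficiently large fixed $n$ under Theorem 2(ii). For $p=2$ and an exchangeable prior, only the full model is extremal, and symmetry gives $v_j/(s_j^a)^2=3(1-k^\star)$. Hence
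$$
\widehat\rho_j-\rho_j^\star\sim\frac{2(k^\star-2/3)\,\rho_j^\star(1-\rho_j^\star)}{\log N}.
$$

**More predictors than observations.** The high-dimensional problems in Mai et al. (2026) have $(n,p)=(500,1000)$, $(500,5000)$ and $(71,4088)$. Their thresholds $a_c$ are approximately $0.33$, $0.09$ and $0.02$, so Theorem 1(iii) applies to all three. The last two also satisfy Proposition 1 with Cauchy slabs.

## 4 Conclusion and future research

Collapsing changes the large-$N$ behaviour of importance-weighted variable selection. Without it, the fitted inclusion probabilities can converge logarithmically. Under the schedule $\alpha_N\asymp N^{-1/2}$, with unknown residual variance and $p\ge n$, they all converge to one. An uncollapsed fit should therefore be read through its importance weights, which give a polynomially small bias in both settings.

Like the convergence theorem of Mai et al. (2026), these results concern global maximisers with the data held fixed. The constants depend on the smallest posterior model probabilities, so for large $p$ the limits may appear only far beyond practical values of $N$. Locating that onset is a question for future work. We have also not determined the rates in the boundary cases $a=a_c$ and $k^\star=k_a$, or whether the threshold in Proposition 1 is sharp.

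## S1 Additional material

Write $L=\log N$. The positive constants $c$ and $C$ may change from line to line and do not depend on $N$. Define
$$
G=-\mathbb E\log\overline W,\qquad D=1-\mathbb E_qW,\qquad T=\mathbb E_P\min(1,U/N)+\frac1N,
$$
together with $K=\mathrm{KL}(P\|q)$ and $Y=\sum_{i=2}^NW_i$. Maximising (2.3) is the same as minimising $G$, which is continuous on $\Theta$ by dominated convergence. The use of $T$ follows the idea of Chatterjee and Diaconis (2018) that importance sampling is governed by the size of $U/N$ under the target.

We have $W\le\max(1,U)$ and $W\le(1-\alpha)U+\alpha$. Also
$$
D=\mathbb E_P[1-U^{-\alpha}]=\mathbb E_P[1-U^{-\alpha}-\alpha+\alpha/U]\le\alpha K,\tag{S1.1}
$$
where the second integrand is nonnegative.

Let $g(x)=\log(1+x)-x/(1+x)=\int_0^xu(1+u)^{-2}du$. With expectations over $Y$ only,
$$
\frac{d\Pi}{dq}=N\,\mathbb E\frac{W}{W+Y},\qquad \frac{d\Gamma}{dq}=N\,\mathbb E\,g(W/Y).
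$$
The function $g$ is increasing and satisfies
$$
\frac{x^2}{2(1+x)^2}\le g(x)\le\min\{x^2,\log(1+x)\}.
$$
The lower bound says that $xg'(x)\le2g(x)$, so $g(tx)\le t^2g(x)$ for $t\ge1$. The upper bound gives $g(x)\le x^\kappa$ for $1\le\kappa\le2$.

**Lemma S1.** *Let $N\ge4$ and $0\le\alpha\le1/2$. The following hold with absolute constants.*

*(a) We have $D\le G$ and*
$$
T\le C(G-D+1/N)+P(\alpha\log U>1)\le C'(G+1/N).
$$

*(b) If $D+T\le1/4$, then $\Pr(Y<N/2)\le e^{-c/T}$ and*
$$
G\le D+C(D^2+T)+\|\log U\|_{L^2(q)}\,e^{-c/T}.
$$

*Proof.* (a) Put $w=1-D$ and $\Phi=-\mathbb E\log(\overline W/w)\ge0$. Then $G=-\log w+\Phi\ge D+\Phi$.

Let $h(u)=N\,\mathbb E_q[1-e^{-uW/(wN)}]\le u$. Frullani's formula for the logarithm gives
$$
\Phi=\int_0^\infty\big\{(1-h(u)/N)^N-e^{-u}\big\}\frac{du}u.
$$
The integrand is nonnegative by Jensen's inequality. For $1\le u\le2$, the inequality $(1-h/N)^N\ge e^{-h}(1-h^2/N)$ shows that the term in braces is at least $e^{-2}(u-h(u))-1/N$.

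Now use $x-1+e^{-x}\ge x\min(1,x)/3$, and note that $W\ge U/e$ when $\alpha\log U\le1$. For $u\ge1$,
$$
u-h(u)\ge\tfrac13\,\mathbb E_q[W\min(1,W/N)]\ge c\,\mathbb E_P[\min(1,U/N);\ \alpha\log U\le1].
$$
Integrating over $[1,2]$ proves the first bound on $T$. On $\{\alpha\log U>1\}$, the nonnegative integrand in (S1.1) exceeds $1/8$. Hence $P(\alpha\log U>1)\le8D$, which gives the second bound.

(b) Let $W'=\min(W,N)$. Since $W\le\max(1,U)$,
$$
\mathbb E_qW'^2\le NT,\qquad \mathbb E_q(W-W')\le T,\qquad 0\le1-\mathbb E_qW'\le D+T\le\tfrac14.
$$
A sum of $k$ independent copies of the nonnegative variable $W'$ falls $x$ below its mean with probability at most $\exp\{-x^2/(2k\,\mathbb E_qW'^2)\}$. This is Chernoff's bound with $e^{-u}\le1-u+u^2/2$. Taking $k=N-1$ and $x=N/16$ gives the bound on $Y$.

Next, $G-D=\mathbb E[\overline W-1-\log\overline W]$. On $\{\overline W\ge1/2\}$ the integrand is at most
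$$
C\min\{(\overline W-1)^2,|\overline W-1|\}\le C\{(\overline{W'}-1)^2+\overline W-\overline{W'}\},
$$
whose mean is at most $C(D^2+T)$. The complementary event is contained in $\{Y<N/2\}$, and there the integrand is at most $N^{-1}\sum_i|\log U(z_i)|$. The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma S2.** *(a) We have $\mathrm{TV}(\Pi,P)\le\alpha+D+T$.*

*(b) Suppose that along a sequence of variational distributions $\alpha+D+T\le N^{-c}$, and that $\mathbb E_qU^{-\eta}\le N^C$ for a fixed $\eta>0$. Then, for large $N$,*
$$
\frac{d\Pi}{dq}\le C(U+\alpha),\qquad \frac{d\Gamma}{dq}\asymp N\,g(W/N),\tag{S1.2}
$$
*and every event $B$ satisfies*
$$
\frac cN\,\mathbb E_P[U;\,B,\,U\le N]\le\Gamma(B)\le\frac CN\big\{1+\mathbb E_P[\min(U,N);B]\big\}.\tag{S1.3}
$$

*Proof.* (a) Since $\mathbb EY\le N$, Jensen's inequality gives $d\Pi/dq\ge NW/(W+N)$. Therefore
$$
\mathrm{TV}(\Pi,P)\le\mathbb E_q(U-W)_++\mathbb E_q\frac{W^2}{W+N}.
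$$
The second term is at most $T$. The first is at most $D+\alpha$, because $(U-W)_+\le\{(1-\alpha)U+\alpha-W\}+\alpha U$.

(b) For large $N$, the arithmetic–geometric mean inequality and Jensen's inequality give
$$
\mathbb E\{(N-1)/Y\}^4\le\big(\mathbb E_qW^{-4/(N-1)}\big)^{N-1}\le(1+\mathbb E_qU^{-\eta})^{4/\eta}\le N^C.
$$
Together with $\Pr(Y<N/2)\le e^{-c/T}$, this yields $\mathbb E(N/Y)^2\le4+o(1)$. Both upper bounds in (S1.2) follow. The lower bound uses $\Pr(Y\le2N)\ge1/2$ and $g(x/2)\ge g(x)/4$.

For (S1.3), note that $Ng(W/N)\le1/N+U\min(1,U/N)$. If $U\le N$, then $U/2\le W\le N$ for large $N$, so $Ng(W/N)\ge cU^2/N$. ∎

The last lemma gives the expansion (2.5) in both theorems. For $\delta\in(0,1)$, put $u_\pm=2(1+a\pm\delta)L$.

**Lemma S3.** *Consider stationary points with $\mathrm{TV}(\Pi,P)\le N^{-c}$ and $\mathbb E_\Pi Q\to\bar p-\Delta$, where $\Delta>0$. Let $\mathcal F$ be a set of models. Suppose that for each $\delta\in(0,1)$ there is $c>0$ such that, for large $N$,*
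$$
\int_{\{A\notin\mathcal F\}\cup\{Q\notin[u_-,u_+]\}}(1+Q)\,d\Gamma\le\alpha N^{-c}.\tag{S1.4}
$$
*Then (2.5) holds, with $\omega_{j,N}$ the inclusion probabilities of a distribution on $\mathcal F$.*

*Proof.* By Lemma 1, $\mathbb E_HQ=\sum_j\rho_j\le p$. Markov's inequality and (S1.4) give $\varepsilon\le N^{-c}+p/u_-\to0$. The first identity in (2.4) reads
$$
\rho_j=\rho_j^\star+\varepsilon\Big\{\frac{\Gamma(\gamma_j=1)}{|\Gamma|}-\rho_j^\star\Big\}+O(N^{-c}).\tag{S1.5}
$$
Thus $\rho\to\rho^\star$, and
$$
\frac{\int Q\,d\Gamma}{\alpha+|\Gamma|}=\sum_j\rho_j-(1-\varepsilon)\,\mathbb E_\Pi Q\to\Delta.
$$
By (S1.4), the left side lies between $u_-(\varepsilon-N^{-c})$ and $u_+\varepsilon+N^{-c}$. Since $\delta$ is arbitrary, $\varepsilon L\to\Delta/\{2(1+a)\}$. Then (S1.4) also gives $\Gamma(A\notin\mathcal F)/|\Gamma|\to0$. Conditioning $\Gamma$ on $\mathcal F$ therefore changes (S1.5) by $o(1/L)$. ∎

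## S2 Proofs

### Proof of Lemma 1

Locally uniformly on $\Theta$, the function $\log U$ and the score $\nabla\log q$ grow at most quadratically in $\beta$, while $q$ has a Gaussian bound. We may therefore differentiate under the integral:
$$
-\nabla G=N\,\mathbb E\big[\nabla\log q(z_1)\{\log\overline W-(1-\alpha)\widetilde w_1\}\big].
$$
The score has mean zero and is independent of $Y$, so we may subtract $\log(Y/N)$ inside the braces. They then equal $g(W_1/Y)+\alpha\widetilde w_1$. Hence
$$
-\nabla G=\int\nabla\log q\;d(\alpha\Pi+\Gamma).
$$
The scores for $\operatorname{logit}\rho_j$, $\mu_j$ and $\log s_j$ are $\gamma_j-\rho_j$, $\gamma_j\xi_j/s_j$ and $\gamma_j(\xi_j^2-1)$. Setting the gradient to zero gives (2.4). The first identity uses only the derivative in $\rho_j$, so it also holds for Student slabs. ∎

### Proof of Theorem 1

We first bound the optimal gap, and use that bound to confine the maximisers. We then compare the mass that $\Gamma$ gives to different models.

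Put $V_A=q(A)^{-1}\prod_{j\in A}s_j$. By (2.1), uniformly on $\Theta$,
$$
U(A,\beta)\asymp V_A(1+|\beta|)^{-\nu-|A|}e^{Q/2}.\tag{S2.1}
$$
For $r\ge0$ and either sign, we also have
$$
P(|\beta|>r)\le C(1+r)^{-\nu},\qquad P(\gamma_j=1,\ \pm\beta_j>r)\ge c(1+r)^{-\nu}.\tag{S2.2}
$$

**Step 1: An upper bound on the optimal gap.** Consider the candidate with $\rho_j=1/2$, $\mu_j=0$ and $s_j=s\in[1,N]$.

On $\{|\beta|\le s\}$ we have $U\le Cs^p$. On $\{s<|\beta|\le s\sqrt L\}$ we have $U\le C\sqrt N$, and this region has posterior probability at most $Cs^{-\nu}$. Hence
$$
T\le C\{s^p/N+(s\sqrt L)^{-\nu}\}.
$$
Since $\nu\ge3$, we have $\mathbb E_P|\beta|^2<\infty$, and so $K\le\bar p\log s+C$. Also $\|\log U\|_{L^2(q)}\le CL$.

If $a\le a_c$, choose $s=s_N=\alpha^{-1/\nu}L^{-1/2}$, for which
$$
\frac{s_N^p}{N\alpha}\asymp L^{-p/2}N^{a/a_c-1}\to0.\tag{S2.3}
$$
If $a>a_c$, choose $s=N^{1/(\nu+p)}$. By (S1.1) and Lemma S1(b), the candidate satisfies
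$$
G\le\alpha(\bar p\log s_N+C)\quad(a\le a_c),\qquad G\le CN^{-a_c}\quad(a>a_c).\tag{S2.4}
$$

**Step 2: Existence and preliminary bounds.** Let $q$ be any member of the family that satisfies (S2.4). Lemma S1(a) gives
$$
D+T\le CLN^{-\min(a,a_c)}.\tag{S2.5}
$$
Every event $B$ satisfies $P(B)\le P(U>N)+Nq(B)\le T+Nq(B)$.

For $B=\{\gamma_j=1,\ |\xi_j|>2\sqrt L\}$ we have $q(B)\le2N^{-2}$, so $P(B)\le3T$. By (S2.2), the interval with endpoints $\mu_j\pm2s_j\sqrt L$ contains $[-cT^{-1/\nu},cT^{-1/\nu}]$. Therefore, for large $N$,
$$
s_j\ge cT^{-1/\nu}L^{-1/2}\ge1,\qquad |\mu_j|\le2s_j\sqrt L.\tag{S2.6}
$$

Next let $B_A$ be the event that the model is $A$ and $|\beta|\le1$. Then $P(B_A)\ge c$ and $q(B_A)\le C/V_A$. Hence $1\le V_A\le CN$, which implies $s_j\le CN$ and $q(A)\ge c/N$.

For each large $N$, the parameters that satisfy (S2.4) thus lie in a compact subset of $\Theta$. A global maximiser exists and is stationary. From now on, $q$ is such a maximiser.

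By (S2.1), $1/U\le C(1+|\beta|)^{\nu+p}$, so $\mathbb E_qU^{-1}\le N^C$ and Lemma S2(b) applies. For every model $A$ and every $u>0$,
$$
\Gamma(A,\ Q\le u)\le Ce^{u/2}V_A/N,\qquad \Gamma(A)\ge cV_A/N,\qquad H(Q>u)\le p/u.\tag{S2.7}
$$
The first bound follows from (S1.3) and (S2.1). The second applies (S1.3) to $B_A$, on which $U\ge cV_A$, and uses $P(U>N)\le T\to0$. The third is Markov's inequality with (2.4).

**Step 3: Proof of (iii).** Here $T\le CN^{-a_c}$, so $s_j\ge cN^{1/(\nu+p)}L^{-1/2}$. Applying (S2.7) to the full model gives $|\Gamma|\ge cN^{-a_c}L^{-p/2}$. Thus $1-\varepsilon\le\alpha/|\Gamma|\le N^{-c}$.

For $j\notin A$,
$$
V_{A\cup\{j\}}/V_A=s_j(1-\rho_j)/\rho_j\ge s_j(1-\rho_j).
$$
Take $u=\log s_j\ge cL$ in (S2.7), and compare $\Gamma(A,Q\le u)$ with $\Gamma(A\cup\{j\})$. Summing over the models that exclude $j$ gives
$$
1-\rho_j=H(\gamma_j=0)\le N^{-c}+\frac CL+\frac{Cs_j^{-1/2}}{1-\rho_j}.
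$$
If $1-\rho_j\ge1/L$, the last term is $o(1/L)$. Hence $1-\rho_j=O(1/L)$. In this case, Steps 1–3 used only $0\le\alpha=O(N^{-a})$.

**Step 4: Proof of (i).** By (S2.1), $U\ge U_0=cV_A(1+|\beta|)^{-\nu-p}$. For large $N$,
$$
|\log U_0|\le C\{L+\log(1+|\beta|)\},\qquad U_0^{-\alpha}\le C(1+|\beta|).
$$
Apply $1-e^{-x}\ge x-\frac12x^2\max(1,e^{-x})$ with $x=\alpha\log U_0$. Then
$$
D\ge\mathbb E_P[1-U_0^{-\alpha}]\ge\alpha\,\mathbb E_P\log U_0-C\alpha^2L^2\ge\alpha\Big\{\sum_AP(A)\log V_A-C\Big\}.
$$
Put $t_j=\log(s_j/s_N)$. Subtracting this bound from (S2.4) gives
$$
\frac{G-D}\alpha\le C-\sum_j\rho_j^\star t_j+\sum_AP(A)\log q(A).
$$

By Step 2, $\log U\le CL+|\beta|^2$. Therefore $P(\alpha\log U>1)\le C\alpha^{\nu/2}\le C\alpha$, and Lemma S1(a) gives $T\le C(G-D+\alpha)$. On the other hand, (S2.6) gives $T\ge c\alpha e^{-\nu t_j}$ for every $j$. Combining these bounds,
$$
c\max_je^{-\nu t_j}+\sum_j\rho_j^\star t_j+\sum_AP(A)\log\frac1{q(A)}\le C.
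$$
The terms of the last sum are nonnegative, so the exponential term forces $\min_jt_j$ to be bounded below. It follows that all the $t_j$ and all the $\log q(A)$ are bounded. Thus $s_j\asymp s_N$ and $V_A\asymp s_N^{|A|}$.

Now (S2.7) gives $\varepsilon\le Ce^{u/2}s_N^p/(N\alpha)+p/u$ for every $u>0$. By (S2.3), $\varepsilon\to0$. Lemma S2(a) and (S2.5) give $\mathrm{TV}(\Pi,P)\le N^{-c}$. Hence $\mathrm{TV}(H,P)\to0$ and $\rho\to\rho^\star$.

**Step 5: Proof of (ii).** We verify the hypotheses of Lemma S3.

Since $\mathrm{TV}(H,P)\to0$ and $s_j\to\infty$, we have $\gamma_j(\xi_j+\mu_j/s_j)\to0$ in $H$-probability. The bound $\mathbb E_H[\gamma_j\xi_j^2]\le1$ shows that $\mu_j/s_j$ is bounded and that $\gamma_j\xi_j$ is uniformly integrable. Then $\mathbb E_H[\gamma_j\xi_j]=0$ forces $\mu_j/s_j\to0$. Consequently $\mathbb E_PQ\to0$, and (S1.2) gives
$$
\mathbb E_\Pi Q\le C(\mathbb E_PQ+\alpha p)\to0.
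$$

Let $\mathcal F$ be the set of nonempty models. The empty model has $Q=0$, so (S1.4) reduces to three regions.

* On $\{Q\le1\}$, (S2.7) and (S2.3) bound the $\Gamma$-mass by $\alpha N^{-c}$, because $a<a_c$.
* On $\{1<Q<u_-\}$ we have $|\beta|\ge cs_N$. By (S2.1), $U\le Cs_N^{-\nu}e^{u_-/2}=N^{1-\delta+o(1)}$. The region has posterior probability at most $Cs_N^{-\nu}=\alpha N^{o(1)}$. By (S1.3), its $\Gamma$-mass is at most $C/N+\alpha N^{-\delta+o(1)}$. The factor $1+Q$ is $O(L)$.
* On $\{Q>u_+\}$, (S1.2) gives $d\Gamma/dq\le CN\log(1+W)\le CNQ$. Under $q$, the variable $Q$ is stochastically dominated by $\chi_p^2$. The integral is therefore at most $CN\,\mathbb E_q[Q^2;Q>u_+]\le N^{-a-\delta+o(1)}$.

Lemma S3 applies with $\Delta=\bar p$. ∎

### Proof of Proposition 1

The condition $pd>2\nu$ gives $0<a_d<1$. Define $r=N^{a_d/\nu}$ and $s=(Nr^{-\nu})^{1/p}$. Then $(r/s)^{pd}=Nr^\nu$, so both $s$ and $r/s$ tend to infinity. Call a sequence of parameters *balanced* if
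$$
\rho_j\ge c,\qquad c\le s_j\le Cr,\qquad |\mu_j|\le Cs_j,\qquad \prod_js_j\asymp s^p.
$$
Write $x=1+|\beta|$, and put
$$
h_j(x)=\max\{s_j/x,(x/s_j)^d\}\ge1,\qquad \psi(x)=N^{-1}x^{-2\nu}\prod_{j=1}^ph_j(x).
$$
For balanced parameters, (2.1) gives
$$
U\le Cq(A)^{-1}x^{-\nu}\prod_{j\in A}h_j(x).\tag{S2.8}
$$
The reverse inequality, with another constant, holds in the full model when $|\beta|\ge1$ and $\min_j|\beta_j|\ge|\beta|/(2\sqrt p)$. Moreover, $\psi(1)\asymp\psi(r)\asymp r^{-\nu}$, and $\log\psi$ is convex in $\log x$. In particular, $\psi\le Cr^{-\nu}$ on $[1,r]$.

**Step 1: The maximisers are balanced.** Consider the candidate $\rho_j=1/2$, $\mu_j=0$, $s_j=s$. Its function $\psi$ is a decreasing power on $[1,s]$ and an increasing power on $[s,r]$. Hence
$$
T\le Cr^{-\nu}+C\int_1^r\psi(x)\frac{dx}x\le Cr^{-\nu}.
$$
Both $K$ and $\|\log U\|_{L^2(q)}$ are $O(L)$. Since $a>a_d$, Lemma S1(b) gives $G\le Cr^{-\nu}$. By Lemma S1(a), every $q$ that satisfies this bound on $G$ has $D+T\le Cr^{-\nu}$. Fix such a $q$.

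At least half of the posterior mass of any event $B$ has $U\ge P(B)/\{2q(B)\}$. If $P(B)>2T$, it follows that $q(B)\ge P(B)^2/(4NT)$.

Apply this in the full model to $B_0=[-1,1]^p$ and $B_1=\prod_jI_j$. Here $I_j=\pm[\kappa r,2\kappa r]$ lies on the opposite side of zero from $\mu_j$. The constant $\kappa>0$ is small enough that $P(B_1)>2T$. We obtain
$$
q(B_0)\ge cs^{-p},\qquad q(B_1)\ge c(s/r)^{pd}.\tag{S2.9}
$$
Let $F_j$ be the $j$th slab distribution, and put $e_j=s_jF_j([-1,1])$ and $e_j'=(r/s_j)^dF_j(I_j)$. Then
$$
\prod_j\rho_j^{d+1}e_j^de_j'=r^{pd}q(B_0)^dq(B_1)\ge c.
$$
Since $e_j\le C\min(1,s_j)$ and $e_j'\le C\min\{1,(r/s_j)^d\}$, each of $\rho_j$, $e_j$ and $e_j'$ is bounded below. This gives $c\le s_j\le Cr$, and then $e_j\ge c$ gives $|\mu_j|\le Cs_j$. Finally, (S2.9) gives $\prod_js_j\asymp s^p$. Thus $q$ is balanced.

We also have $q(\varnothing)\ge c/N$, so maximisers exist by compactness. Since $1/U\le Cx^{\nu+p}$, Lemma S2(b) applies with any $\eta<d/(\nu+p)$. Applying (S1.3) to $B_0$ gives $|\Gamma|\ge cr^{-\nu}$, and so $\varepsilon\to1$.

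**Step 2: Some slab scale is far from both $1$ and $r$.** The reverse of (S2.8), with $x^\nu\psi(x)\le C$ on $[1,r]$, gives $T\ge c\int_2^r\psi(x)\,dx/x$. Therefore
$$
\int_1^r\psi(x)\frac{dx}x\le Cr^{-\nu}.\tag{S2.10}
$$
Let $\tau=\max_j\min(s_j,r/s_j)$. Suppose that $\tau$ is bounded along a subsequence. Then $\psi$ is comparable to a single power on $[1,r]$, and its endpoint values force $\psi\asymp r^{-\nu}$ throughout. This contradicts (S2.10), so $\tau\to\infty$.

By convexity, for each $x\in[1,r]$ we have $\psi\ge\psi(x)$ on all of $[1,x]$ or on all of $[x,r]$. Hence (S2.10) gives
$$
\psi(x)\le Cr^{-\nu}/\log\tau\qquad\text{for }\sqrt\tau\le x\le r/\sqrt\tau.\tag{S2.11}
$$

**Step 3: The corresponding predictor is included.** Suppose that $\max_i\rho_i\le1-c$ along a subsequence. Then $q(A)\ge c$ for all $A$. Let $j$ attain $\tau$. For any fixed $R>1$, (S1.3) and (S2.8) give
$$
\Gamma(\gamma_j=0)\le\frac CN+C(Rr)^{-\nu}+C\int_1^{Rr}\frac{\psi(x)}{h_j(x)}\frac{dx}x.
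$$
We have $1/h_j(x)\le\exp\{-\min(1,d)\,|\log(x/s_j)|\}$, and $\psi\le C_Rr^{-\nu}$ on $[1,Rr]$. The part of the integral with $|\log(x/s_j)|\ge\frac12\log\tau$ is therefore $o(r^{-\nu})$. By (S2.11), so is the remaining part.

Letting $N\to\infty$ and then $R\to\infty$ gives $\Gamma(\gamma_j=0)/|\Gamma|\to0$. Lemma 1 now gives $\rho_j\to1$, a contradiction. ∎

### Proof of Theorem 2

Uniformly on compact subsets of $\Theta$,
$$
\log U(A,\beta)=\tfrac12\,\xi^\top\{\mathbf I-\mathbf B_A(s)\}\xi+O(1+|\xi|).\tag{S2.12}
$$
This proves the moment criterion stated in Section 2.4. It also bounds $\mathbb E_qU^{-\eta}$ on each compact set when $\eta$ is small.

Up to a constant that does not depend on $q$,
$$
K=\sum_j\mathrm{KL}\{\mathrm{Ber}(\rho_j^\star)\,\|\,\mathrm{Ber}(\rho_j)\}+\frac12\sum_j\rho_j^\star\Big\{\log s_j^2+\frac{v_j+(\mu_j-\mu_j^\star)^2}{s_j^2}\Big\}.
$$
Thus $(\rho^\star,\mu^\star,s^a)$ uniquely minimises $K$ subject to $k(s)\le k_a$. Call the minimum $K_a$.

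**Step 1: An upper bound on the optimal gap.** Fix $q$ with $k(s)<k_a$, and choose $\theta\in(a,1)$ with $(1+\theta)k(s)<1$. Then
$$
T\le N^{-\theta}\,\mathbb E_qU^{1+\theta}+1/N=o(\alpha).
$$
Lemma S1(b) gives $G\le\alpha\{K+o(1)\}$. Apply this to $(\rho^\star,\mu^\star,(1+\delta)s^a)$ and let $\delta\downarrow0$. We obtain $\limsup_N\inf_qG/\alpha\le K_a$.

**Step 2: Compactness and existence.** Consider any sequence of parameters with $G\le(K_a+1)\alpha$. By (S1.1),
$$
G/\alpha\ge D/\alpha=\mathbb E_Pf_\alpha(U),\qquad f_\alpha(u)=\frac{1-u^{-\alpha}}\alpha-1+\frac1u\ge0.
$$
If $u_N\to u\in(0,\infty]$, then $f_{\alpha_N}(u_N)\to\log u-1+1/u$.

Suppose that the sequence leaves every compact subset of $\Theta$. Pass to a subsequence along which all coordinates converge in the extended real line. If some $\rho_j\to1$, then $q(\varnothing)\to0$. Otherwise, for some $j$, either $\rho_j\to0$ or $(\mu_j,\log s_j)$ diverges. Then $q\to0$ almost everywhere in the model $\{j\}$. In each case $U\to\infty$ on a set of positive posterior probability, which contradicts Fatou's lemma.

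These sublevel sets therefore lie in one compact set for all large $N$. They are nonempty by Step 1, so maximisers exist. By Fatou's lemma again, every limit point of maximisers has $K\le K_a$. Along the maximisers, $D+T\le C\alpha$ by Lemma S1(a), and both parts of Lemma S2 apply.

**Step 3: Limit points satisfy the constraint.** Let $k$ be the shape at a limit point, and assume $k>0$. Let $e$ be a unit eigenvector of the limiting full-model matrix $\mathbf B$ with eigenvalue $1-k$. Fix $\delta>0$. In the full model, consider the unit ball in $\xi$ with centre $\{2(1+\delta)L/k\}^{1/2}e$.

By (S2.12), $U=N^{1+\delta+o(1)}$ on this ball, whose $q$-probability is $N^{-(1+\delta)/k+o(1)}$. Hence
$$
N^{-(1+\delta)(1/k-1)+o(1)}\le P(U>N)\le T\le CN^{-a}.
$$
Letting $\delta\downarrow0$ gives $k\le k_a$. Every limit point is thus feasible and has $K\le K_a$, so it equals $(\rho^\star,\mu^\star,s^a)$.

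If $k^\star\le k_a$, then $s^a=\sqrt v$. Otherwise the constraint in the convex problem (2.6) is active. This proves the two limits.

**Step 4: Proof of (i).** The moment $\mathbb E_qU^{1+\theta}$ is bounded along the maximisers for large $N$. By (S1.2) and $g(x)\le x^{1+\theta}$, we have $|\Gamma|\le CN^{-\theta}$. Lemma 1 gives
$$
|\rho_j-\rho_j^\star|\le\mathrm{TV}(\Pi,P)+\varepsilon\le C(N^{-a}+N^{a-\theta}).
$$

**Step 5: Proof of (ii).** Increasing any $s_j$ preserves the constraint in (2.6), and lowers the objective while $s_j^2<v_j$. Hence $(s_j^a)^2\ge v_j$ for all $j$. At least one inequality is strict because $\sqrt v$ is infeasible, so $\Delta>0$.

We have $\mathrm{TV}(\Pi,P)\le C\alpha$, and $\mathbb E_\Pi Q^2\le C$ by (S1.2). It follows that
$$
\mathbb E_\Pi Q\to\sum_j\rho_j^\star v_j/(s_j^a)^2=\bar p-\Delta.
$$

It remains to check (S1.4) when $\mathcal F$ is the set of extremal models. Put $k_A^+=\max\{k_A(s^a),0\}$. For each $\eta>0$ and large $N$, (S2.12) gives $W\le Ce^{(k_A^++\eta)Q/2}$ in model $A$. Thus
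$$
\frac{d\Gamma}{dq}\le CN^{1-\kappa}e^{\kappa(k_A^++\eta)Q/2},\qquad1\le\kappa\le2.
$$
Under $q$, the conditional law of $Q$ given $A$ is $\chi^2_{|A|}$. There are again three regions.

* If $A$ is not extremal, choose $\kappa\in(1+a,2)$ and $\eta$ such that $\kappa(k_A^++\eta)<1$. This model contributes $O(N^{1-\kappa})$.
* On $\{Q<u_-\}$, take $\kappa=2$. Since $k_a>1/2$, the contribution is at most $N^{-1+(2k_a+2\eta-1)(1+a-\delta)+o(1)}$. At $\eta=0$ the exponent is $-a-(2k_a-1)\delta$. It therefore stays below $-a$ for small $\eta$.
* On $\{Q>u_+\}$, use $d\Gamma/dq\le CN\log(1+W)\le CNQ$. The contribution is at most $N^{-a-\delta+o(1)}$.

Lemma S3 completes the proof. ∎

### Proof of Corollary 2

Let $A$ be extremal, and let $e$ be an eigenvector of $\mathbf B_A(s^a)$ for its smallest eigenvalue. Extended by zeros, $e$ minimises the Rayleigh quotient of the full-model matrix, so it is an eigenvector of that matrix. The rows outside $A$ give
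$$
\mathbf X_{A^c}^\top\mathbf X_A\operatorname{diag}(s_A^a)\,e=0.
$$
The rank condition forces $|A|\ge m+1$. Hence $\sum_j(\omega_{j,N}-\rho_j^\star)\ge m+1-\bar p>0$. Summing (2.5) over $j$ gives the lower bound, and (2.5) itself gives the upper bound. ∎

### Proof of Proposition 2

The estimator has mean $\Pi(\gamma_j=1)$. By Lemma S2(a), its bias is at most $\alpha+D+T$ in absolute value. The required bounds on $D+T$ are (S2.5) and the bound $D+T\le C\alpha$ from Step 2 of the proof of Theorem 2. ∎
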